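# Percolation and the consistency of reference posteriors for binary graphical models of bounded degree

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Default priors for graphical models are intended for problems with many variables. We study how many observations they need in such problems. We consider binary variables, graphs with $p$ vertices and bounded degree, bounded true log-linear parameters, and either the Jeffreys prior or the reference prior of Consonni & Leucari. The answer is governed by $\chi(q)$, the largest mean cluster size when vertices are retained independently with probability $q$. For decomposable graphs and sample sizes $n$ with $n/\log p\to\infty$, the posterior of the clique marginals is consistent if and only if $\chi(q)/n\to0$ for every $q<1$. For arbitrary graphs it is consistent at all sample sizes proportional to $p$ if and only if $\chi(q)/p\to0$ for every $q<1$. On square lattices and expanders, every sufficiently large fixed ratio $n/p$ leaves the posterior of a single marginal probability inconsistent. This remains true under the two-group reference prior having that probability as its parameter of interest.

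*Some key words:* Cut; Decomposable model; Jeffreys prior; Mixed parameterisation; Percolation; Posterior consistency.

## 1 Introduction

This paper connects reference analysis for graphical models with percolation on the underlying graph.

Consonni & Leucari (2006) used a cut to obtain the Jeffreys prior and a reference prior for a discrete decomposable model. Their motivation was inference with many variables. The justification of these priors, however, lets $n$ grow while the model stays fixed. On a graph of bounded degree, sample proportions estimate all clique marginals as soon as $n/\log p\to\infty$. We ask when the default posteriors do the same.

The Jeffreys prior is known to be too informative for a multinomial with many cells, where it is worth half an observation per cell (Berger & Bernardo, 1992; Berger et al., 2015). For graphical models, Kontkanen et al. (2000) computed Jeffreys priors for Bayesian networks, Consonni & Massam (2007) derived further reference priors in the decomposable case, and Massam et al. (2009) studied conjugate priors for all graphs. These papers treat a fixed graph. The theory of Ghosal (2000) and Clarke & Ghosal (2010) allows the dimension to grow, but much more slowly than $n$. Mastromatteo & Marsili (2011) related the Jeffreys prior of spin systems to critical points, and Abbott & Machta (2023) exhibited its bias in other high-dimensional models. We know of no earlier graphical criterion for consistency.

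Throughout, the variables are binary, and the degrees and true canonical parameters are bounded. Every clique table is then small, so the multinomial difficulty does not arise. A different one takes its place: changing one marginal probability changes the Fisher information of every variable that it influences.

Theorem 1 shows that, on every graph, the resulting weight of the Jeffreys prior lies between two mean cluster sizes. Theorem 2 gives a necessary and sufficient condition for consistency in decomposable models when $n/\log p\to\infty$. Theorem 3 characterises the graphs, decomposable or not, on which all sample sizes proportional to $p$ suffice. Theorem 4 shows that, when clusters have size proportional to $p$, singling out a marginal probability as the parameter of interest does not remove the failure. The proofs for general graphs use no formula for the Fisher determinant.

## 2 Default priors for discrete graphical models

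### 2.1 *Graphs and percolation*

We follow Lauritzen (1996) for terminology. The graph $\mathcal G=(V,E)$ has $p$ vertices, each of degree at most a fixed $\Delta\ge2$. Cliques are maximal complete sets. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\Delta$ and on constants named in a statement, but never on $\mathcal G$ or $n$.

Declare each vertex open independently with probability $q\in(0,1)$. The cluster $W_v$ consists of $v$ and all vertices joined to $v$ by a path whose vertices other than $v$ are open. Define
$$\chi(q)=\max_{v\in V}E_q|W_v|.$$
A sequence of graphs with $p\to\infty$ is *percolating* if $\liminf\chi(q)/p>0$ for some $q<1$.

*Example.* On a tree, $E_q|W_v|=\sum_uq^{\mathrm{dist}(u,v)}$. For a path this gives $\chi(q)\le(1+q)/(1-q)$. For a complete binary tree and $q>1/2$ it gives $\chi(q)\ge(p/2)^{1+\log_2q}$, although $\chi(q)/p\to0$. Square lattices and expanders are percolating (Grimmett, 1999; Alon et al., 2004).

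### 2.2 *Exponential family representation*

Let $X\in\{0,1\}^V$, and put $Y(D)=\prod_{v\in D}X_v$ for each nonempty complete set $D$. A vertex belongs to at most $2^\Delta$ such sets, so their number $d$ satisfies $p\le d\le2^\Delta p$. The graphical model is
$$f(x\mid\theta)=\exp\{\theta^Ty-M(\theta)\},\qquad\theta\in\mathbb R^d.$$
The mean parameter $\mu=E_\theta Y$ is equivalent to the collection of clique marginal tables. The Fisher information is $H=\mathrm{var}_\theta(Y)$. We write $\Theta_b=\{\theta:\|\theta\|_\infty\le b\}$.

The Jeffreys prior is $\pi^J\propto e^\psi$, where $\psi=\frac12\log\det H\le0$. It is proper. Indeed, by the Cauchy–Binet formula, $\det H$ is a linear combination of products $\prod_{i=0}^df(x_i\mid\theta)$ over configurations with affinely independent statistics, and each product decays exponentially in $\|\theta\|$. Differentiation gives
$$\frac{\partial\psi}{\partial\theta(D)}=\frac12\mathrm{cov}_\theta\{Y(D),Q\},\qquad Q=(Y-\mu)^TH^{-1}(Y-\mu).\tag{1}$$
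Since $Q\ge0$ and $E_\theta Q=d$, this derivative is at most $d/2$ in absolute value.

Let $\mathrm{KL}(\theta,\theta+z)=M(\theta+z)-M(\theta)-z^T\mu(\theta)$ be the Kullback–Leibler divergence, and let $\phi(s)=\min(s^2,|s|)$.

**Proposition 1.** *For $\theta\in\Theta_b$ and all $z\in\mathbb R^d$,*
$$\mathrm{KL}(\theta,\theta+z)\ge c\sum_D\phi\{z(D)\}.\tag{2}$$
*In particular, $H\succeq cI$ and $\psi\ge-Cp$ on $\Theta_b$.*

*Proof.* Given all other variables, each value of $X_v$ has probability at least $\lambda=\{1+\exp(2^\Delta b)\}^{-1}$.

Take a set of vertices at mutual distances at least four, and condition on the variables outside their closed neighbourhoods. The neighbourhoods become independent, and each configuration of one of them has probability at least $\lambda'=\lambda^{\Delta+1}$. After conditional centring, $z^TY$ is a sum of centred functions $g_v$, one for each neighbourhood. By Jensen's inequality, $\mathrm{KL}(\theta,\theta+z)$ is at least the expectation of $\sum_v\log E(e^{g_v})$, where the inner expectations are conditional.

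For $D\ni v$, the coefficient of $Y(D)$ in the multilinear polynomial $g_v$ is $z(D)$. Hence the range of $g_v$ is at least $2^{-\Delta}|z(D)|$. As $g_v$ is centred, its maximum $m$ is at least $\lambda'/2$ times its range. Therefore
$$\log E(e^{g_v})\ge\log\{1+\lambda'(e^m-1-m)\}\ge c\,\phi\{z(D)\}.$$
The set $V$ can be partitioned into at most $(\Delta+1)^3$ sets of the kind used, and averaging over them gives (2). Letting $z\to0$ gives the remaining assertions. $\square$

In a decomposable model, $\theta(D)$ is a signed sum of boundedly many logarithms of clique and separator probabilities (Consonni & Leucari, 2006, Proposition 3). On $\Theta_b$ these probabilities are at least $\lambda'$. Consequently, for decomposable $\mathcal G$ and $\theta^*\in\Theta_b$ with mean $\mu^*$,
$$\|\mu-\mu^*\|_\infty\le c\quad\text{implies}\quad\|\theta-\theta^*\|_\infty\le C\|\mu-\mu^*\|_\infty.\tag{3}$$

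### 2.3 *Cuts and reference priors*

We use two cuts, both available on every graph.

The first is a single variable $X_v$. Put
$$w=\mathrm{pr}(X_v=1),\qquad t=\mathrm{logit}\,w,\qquad\omega=\{\theta(D):D\ne\{v\}\}.$$
The conditional law given $X_v$ depends only on $\omega$, and $t-\theta(v)$ is a function of $\omega$. Thus adding $s$ to $\theta(v)$ adds $s$ to $t$ and moves the joint law by at most $|s|/4$ in total variation. If $\Gamma_j$ is the variance of the remaining statistics given $X_v=j$, then
$$\det H=w(1-w)\det\{w\Gamma_1+(1-w)\Gamma_0\}.\tag{4}$$

For the second cut, let $V^\circ$ contain the vertices that lie in more than one clique, and let $\mathcal G^\circ$ be the subgraph they induce. The law of $X_{V^\circ}$ ranges over the model for $\mathcal G^\circ$, with canonical parameter $\theta^\circ$. For each clique, the conditional laws of its vertices outside $V^\circ$, given those inside, vary freely.

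The reference prior $\pi^R$ gives $\theta^\circ$ the Jeffreys prior of $\mathcal G^\circ$ and gives these conditional laws independent Dirichlet$(\frac12,\dots,\frac12)$ priors. For decomposable graphs this is the prior in Proposition 13 of Consonni & Leucari (2006). We use the same definition for other graphs. Its log density in $\theta$, up to a constant, is $\psi^\circ(\theta^\circ)$ plus half the sum of the logarithms of the conditional probabilities. This function is nonpositive, and is at least $-Cp$ on $\Theta_b$.

Three facts reduce questions about $\pi^R$ to questions about $\pi^J$.

*Property 1.* The mean cluster size $\chi^\circ$ of $\mathcal G^\circ$, taken as zero if $V^\circ$ is empty, satisfies $\chi^\circ\le\chi\le C(1+\chi^\circ)$. This is because the interior vertices of a shortest open path lie in $V^\circ$.

*Property 2.* Bounded $\theta$ gives bounded $\theta^\circ$. Every $\theta^\circ$ is obtained by setting the other components of $\theta$ to zero.

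*Property 3.* Under $\pi^R$, the posterior of $\theta^\circ$ is the Jeffreys posterior for $\mathcal G^\circ$. If the true parameter is bounded and $n/\log p\to\infty$, the Dirichlet posteriors concentrate simultaneously at the true conditional laws. This follows from binomial and beta tail bounds, since each conditioning configuration has probability at least $\lambda'$.

### 2.4 *The weight of the Jeffreys prior*

Let $\bar Y$ be the mean of $Y$ over $n$ independent observations. Integration by parts, as in Diaconis & Ylvisaker (1979), gives
$$E(\mu\mid\text{data})=\bar Y+n^{-1}E(\nabla\psi\mid\text{data})$$
under $\pi^J$. For a conjugate prior worth $n_0$ observations, the corresponding gradient has entries bounded by $n_0$. We therefore measure the weight of the Jeffreys prior by
$$N_b=\sup_{\theta\in\Theta_b}\|\nabla\psi(\theta)\|_\infty.$$

The upper bound uses the swapping argument of van den Berg (1993) and a form of the coupling of van den Berg & Maes (1994). It will matter later that $\theta'$ in (5) is unrestricted.

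**Proposition 2.** *For every $b$ there is $q<1$ such that $N_b\le C\chi(q)$ and*
$$\psi(\theta')\le\psi(\theta)+C\chi(q)\|\theta'-\theta\|_1\qquad(\theta\in\Theta_b,\ \theta'\in\mathbb R^d).\tag{5}$$

*Proof.* Let $\lambda$ correspond to $b+1$, and put $q=1-\lambda^2$. We first show that, for a parameter in $\Theta_{b+1}$, any $F\subseteq V$ and any configuration $x_F$,
$$|E(Q\mid x_F)-d|\le C\chi(q)|F|.\tag{6}$$
With $m(x_F)=E(Y\mid x_F)$, we have
$$E(Q\mid x_F)=\mathrm{tr}\{H^{-1}\mathrm{var}(Y\mid x_F)\}+\{m(x_F)-\mu\}^TH^{-1}\{m(x_F)-\mu\}.\tag{7}$$

Let $X$ and $X'$ be independent draws given $x_F$. Let $A_1,A_2,\dots$ be the connected components of the set on which they differ. A complete set meets at most one component. Hence $Y-Y'=\sum_iz_i$, where $z_i$ is supported on the complete sets meeting $A_i$.

Exchanging $X$ and $X'$ on $A_i$ preserves $Y+Y'$, and therefore preserves the joint law. It changes the sign of $z_i$ alone. The cross terms thus have mean zero, and the first term in (7) equals $\frac12E\{R(X,X')\}$, where
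$$R(X,X')=\sum_iz_i^TH^{-1}z_i.$$
By Proposition 1, the $i$th summand lies between $0$ and $C|A_i|$. It depends only on the values on $A_i$ and its neighbours.

The pair $Z=(X,X')$ is a Markov field. We couple it with the analogous pair $\tilde Z$ for another configuration $\tilde x_F$. Reveal, one at a time, vertices outside $F$ that are adjacent to $F$ or to a vertex already declared open. In both fields, the new vertex has conditional probability at least $\lambda^2$ of being $(0,0)$. With probability $\lambda^2$, declare it closed and give it this value in both fields. Otherwise declare it open and sample from the residual laws.

When the process stops, let $T$ be the union of $F$ and the open vertices. Then $E|T|\le\chi(q)|F|$. Both fields equal $(0,0)$ on the outer boundary of $T$, so by the Markov property we may complete them identically.

No component $A_i$ meets that boundary, and those outside $T$ contribute equally to $R(Z)$ and $R(\tilde Z)$. It follows that
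$$|R(Z)-R(\tilde Z)|\le C|T|,\qquad\|m(x_F)-m(\tilde x_F)\|_1\le CE|T|.$$
Thus the first term in (7) varies with $x_F$ by at most $C\chi(q)|F|$. The second is at most $C\|m(x_F)-\mu\|_1\le C\chi(q)|F|$. Since (7) has mean $d$, this proves (6).

Taking $F=D$ in (6) and using (1) gives $N_{b+1}\le C\chi(q)$. For (5), let $\theta''$ agree with $\theta'$ where $|\theta'(D)-\theta(D)|\le1$, and with $\theta$ elsewhere. Then $\theta''\in\Theta_{b+1}$, and the gradient bound controls $\psi(\theta'')-\psi(\theta)$.

Let $F$ be the union of the sets $D$ at which $\theta'$ and $\theta''$ differ, so that $|F|\le(\Delta+1)\|\theta'-\theta\|_1$. These two parameters give the same conditional laws given $X_F$. With $Q$ computed at $\theta''$, concavity of $\log\det$ and (6) yield
$$2\{\psi(\theta')-\psi(\theta'')\}\le\mathrm{tr}\{H(\theta'')^{-1}H(\theta')\}-d\le E_{\theta'}Q-d\le C\chi(q)|F|.\qquad\square$$

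For lower bounds we put strong interactions on a set $A$ and none elsewhere. Given $v\in A$, let $\rho_r(a)$ be the probability that $a\in W_v$ for percolation with parameter $r$ on the subgraph induced by $A$.

**Proposition 3.** *Let $q<1$ and $r=q^{1/2}$. There are a vertex $v$, a set $A\ni v$, a set $U\subseteq V\setminus A$ of pairwise nonadjacent vertices, and a neighbour $a_u\in A$ of each $u\in U$, such that*
$$\sum_{u\in U}\rho_r(a_u)\ge c\{\chi(q)-1\}.$$

*Proof.* Let $v$ attain $\chi(q)$. Put each other vertex in $A$ independently with probability $r$. Percolation with parameter $r$ on this random set is percolation with parameter $q$ on $V$. If $u\ne v$ belongs to $W_v$, then some neighbour of $u$ is reached from $v$ without using $u$. Hence
$$E\Big\{\sum_{u\notin A}\ \sum_{a\in A,\,a\sim u}\rho_r(a)\Big\}\ge(1-r)\{\chi(q)-1\}.$$
Fix a set $A$ attaining this bound. For each $u$ with a neighbour in $A$, keep the neighbour with largest $\rho_r$. Finally keep the best class in a proper colouring with $\Delta+1$ colours. $\square$

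Write $s_a=2X_a-1$. The *ferromagnet on $A$* has density proportional to $\exp(\beta\sum s_as_{a'})$, where $\beta>0$ and the sum is over edges within $A$. The variables outside $A$ are independent fair coins. The correlations $\tau_a=E(s_vs_a)$ satisfy
$$\tau_a\ge\rho_{\tanh\beta}(a).\tag{8}$$
Indeed, $\tau_a$ is the probability that $v$ and $a$ are connected in a random-cluster measure which dominates edge percolation with parameter $\tanh\beta$ (Grimmett, 2006, Theorems 1.16 and 3.21). The edge-percolation cluster of $v$ dominates $W_v$, as one sees by testing each vertex only through the first edge that reaches it.

**Theorem 1.** *Consider all graphs of maximum degree at most $\Delta$. For every $b$ there is $q<1$ with $N_b\le C\chi(q)$. For every $q<1$ there is $b$ with $N_b\ge c\chi(q)$.*

*Proof.* The first assertion is part of Proposition 2. For the second, use Proposition 3 and the ferromagnet with $\tanh\beta=r^{1/2}$. The intersection of two independent percolations with parameter $r^{1/2}$ has parameter $r$. Hence (8) gives $\tau_a^2\ge\rho_r(a)$.

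Now vary $\theta(v)$ alone, and put $\zeta=2w-1$. Let $\nu_i\in[-1,1]$ be the eigenvalues of $(\Gamma_1-\Gamma_0)/2$ relative to $(\Gamma_1+\Gamma_0)/2$. By (4),
$$2\psi=\text{constant}+\log(1-\zeta^2)+\sum_i\log(1+\zeta\nu_i).$$
The statistics $s_u$ and $s_us_{a_u}$, for $u\in U$, are affine in $Y$ and orthonormal for the form $(\Gamma_1+\Gamma_0)/2$. The form $(\Gamma_1-\Gamma_0)/2$ takes the value $\tau_{a_u}$ on the pair $(s_u,s_us_{a_u})$. Therefore $\sum_i\nu_i^2\ge2\sum_u\tau_{a_u}^2$, and
$$2\,\frac{d^2\psi}{d\zeta^2}\le-2-\frac14\sum_i\nu_i^2\le-c\chi(q).$$
So $|d\psi/d\zeta|\ge c\chi(q)$ at one of the points $\zeta=\pm1/2$. Both correspond to bounded parameters, and $d\zeta/d\theta(v)=3/8$ there. $\square$

## 3 Reference posteriors for discrete graphical models

### 3.1 *Posterior bounds*

From now on, limits are along a sequence of graphs and sample sizes with $p\to\infty$ and $n\to\infty$. We write $\Pi$ for the posterior, $\theta^*$ for the true parameter, and $\xi=\bar Y-\mu^*$. We have $E\|\xi\|_2^2\le d/(4n)$. If $n/\log p\to\infty$, then $\|\xi\|_\infty\to0$ in probability by Hoeffding's inequality.

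The posterior is *consistent for $\mu$* if
$$\Pi(\|\mu-\mu^*\|_\infty>\varepsilon)\to0\quad\text{in probability}$$
for every $\varepsilon>0$, every $b$, and every sequence of true parameters in $\Theta_b$. Consistency for other quantities is defined in the same way.

**Proposition 4.** *Let $\theta^*\in\Theta_b$. Suppose the prior is proportional to $e^g$, with $g\le0$ everywhere and $g\ge-C_0p$ on $\Theta_{b+1}$. If $\|\xi\|_\infty$ is below a suitable constant, the posterior is proper and*
$$\Pi\{\mathrm{KL}(\theta^*,\theta)>C(\|\xi\|_2^2+p/n)+s\}\le e^{-ns/2}\qquad(s\ge0).$$

*Proof.* With $z=\theta-\theta^*$, the log likelihood ratio is $n(z^T\xi-\mathrm{KL})$. Let $c$ be the constant in (2), and suppose $\|\xi\|_\infty\le c/4$. Treating $|z(D)|\le1$ and $|z(D)|>1$ separately gives
$$z^T\xi-\mathrm{KL}\le\|\xi\|_2^2/c-\mathrm{KL}/2-(c/4)\sum_D\phi\{z(D)\}.$$
The integral of the likelihood ratio times $e^g$ over $\{\mathrm{KL}>x\}$ is therefore at most
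$$\exp(n\|\xi\|_2^2/c-nx/2)\,(Cn^{-1/2})^d.$$

For the normalising constant, let $z$ be uniform on $[-n^{-1/2},n^{-1/2}]^d$. Its coordinates are independent and centred, and $\partial^2M/\partial\theta(D)^2\le1/4$. Adding the coordinates one at a time gives $E(\mathrm{KL})\le d/(24n)$. By Jensen's inequality the normalising constant is at least $n^{-d/2}e^{-Cp}$. The result follows on division. $\square$

**Proposition 5.** *If the log prior density is $\Lambda$-Lipschitz for $\|\cdot\|_1$ and the posterior is proper, then*
$$\Pi(\|\mu-\bar Y\|_\infty>\Lambda/n+\varepsilon)\le2d\,e^{-2n\varepsilon^2}.$$

*Proof.* Subtracting $s$ from $\theta(D)$ multiplies the posterior density by at least
$$\exp[ns\{\mu(D)-\bar Y(D)\}-ns^2/8-\Lambda|s|].$$
The translated density also integrates to one, so this quantity has posterior mean at most one. Apply Markov's inequality with $s=\pm4\varepsilon$ and sum over $D$. $\square$

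**Corollary 1.** *Suppose that $n/\log p\to\infty$ and that $\chi(q)/n\to0$ for every $q<1$. If the graphs are decomposable, or if $p=O(n)$, the posteriors under $\pi^J$ and $\pi^R$ are consistent for $\mu$.*

*Proof.* Consider first $\pi^J$. Let $\theta^*\in\Theta_b$ and $b'\ge b+1$. Let $\Lambda=C\chi(q)=o(n)$ be the coefficient in (5) for $b'$. Following McShane (1934), define
$$\tilde\psi(\theta)=\min\Big[0,\ \inf_{\theta'\in\Theta_{b'}}\{\psi(\theta')+\Lambda\|\theta-\theta'\|_1\}\Big].$$
This function is $\Lambda$-Lipschitz. By (5), it is at least $\psi$ everywhere and equals $\psi$ on $\Theta_{b'}$. Proposition 4 applies to it with constants that do not depend on $b'$.

Let $\tilde\Pi$ be the posterior under $e^{\tilde\psi}$. For every set $N$,
$$\Pi(N)\le\tilde\Pi(N)/\tilde\Pi(\Theta_{b'}).$$
By Proposition 5, $\tilde\Pi(\|\mu-\mu^*\|_\infty>\varepsilon)\to0$ in probability. It remains to bound the denominator.

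For decomposable graphs, (3) shows that $\tilde\Pi(\Theta_{b+1})\to1$ in probability. If $p=O(n)$, then $\|\xi\|_2$ is below a constant with probability as close to one as we wish. On that event, Proposition 4 with $s=1$ and (2) provide a constant $b'$ for which $\tilde\Pi(\Theta_{b'})\ge1-e^{-n/2}$.

The same argument applies to $\mathcal G^\circ$, whether or not its size diverges. Properties 1–3 then give the result for $\pi^R$. $\square$

The negative results use a translation in the coordinate $\theta(v)$. Under $\pi^J$, the derivative of the log posterior density in that coordinate is
$$n\{\bar Y(v)-w\}+\partial\psi/\partial\theta(v).$$
Suppose this is at least $\Lambda$ at every point obtained from a set $N$ by increasing $\theta(v)$ by at most $4\varepsilon$. The translate of $N$ has posterior probability at most one, so
$$\Pi(N)\le e^{-4\varepsilon\Lambda}.\tag{9}$$
Along the way, no probability in the model changes by more than $\varepsilon$.

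### 3.2 *Decomposable model*

**Proposition 6.** *For every $q<1$ there are positive $b$, $\varepsilon_0$ and $\gamma$ with the following property. Every decomposable graph of maximum degree at most $\Delta$ has a vertex $v$ and a parameter $\theta^*\in\Theta_b$ such that*
$$\partial\psi/\partial\theta(v)\ge\gamma\chi(q)\quad\text{whenever}\quad\|\mu-\mu^*\|_\infty\le\varepsilon_0.$$

*Proof.* Let $v$ attain $\chi(q)$. Since $\psi$ is additive over connected components, we may assume that $\mathcal G$ is connected. The case of a single vertex is immediate.

Root a junction tree at a clique $C_1\ni v$. Let $h_i$ be the depth of $C_i$, let $S_i$ be its intersection with its parent, and put $S_1=\{v\}$ and $R_i=C_i\setminus S_i$. A path from $v$ to $R_i$ meets every separator between $C_1$ and $C_i$. A vertex lies in at most $2^\Delta$ cliques, so the separators at depths $2^\Delta,2\cdot2^\Delta,\dots$ along this branch are disjoint and avoid $v$. Each is entirely closed with probability at least $(1-q)^\Delta$. Hence, for some $\tau<1$ depending only on $q$ and $\Delta$,
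$$\chi(q)\le1+C\sum_i\tau^{h_i}.\tag{10}$$

Next we compute the derivative. From each $Y(D)$ with $D\subseteq C_i$ and $D\not\subseteq S_i$, subtract its conditional mean given $X_{S_i}$. This is a unit triangular transformation, and it makes the blocks uncorrelated. Passing to cell indicators within blocks, and writing $f$ for marginal and conditional probabilities, gives the familiar formula
$$\det H=w(1-w)\prod_i\prod_{x_{S_i}}\Big\{f(x_{S_i})^{2^{|R_i|}-1}\prod_{x_{R_i}}f(x_{R_i}\mid x_{S_i})\Big\}.$$
The conditional probabilities do not depend on $\theta(v)$. With $r_i(x)=\mathrm{pr}(X_v=1\mid X_{S_i}=x)-w$, we obtain
$$2\,\frac{\partial\psi}{\partial\theta(v)}=1-2w+\sum_i(2^{|R_i|}-1)\sum_xr_i(x).\tag{11}$$

We need a standard fact (Grimmett, 2006, § 2.2). Suppose a positive law on $\{0,1\}^V$ has nonnegative log odds ratios for all pairs given the remaining variables. Then its variables are nonnegatively correlated, and $\mathrm{pr}(X_v=1\mid X_S=x)$ is nondecreasing in $x$ for every $S$.

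Fix $\eta=1/(2^{\Delta+2}\Delta)$. Give every edge the interaction $\theta^*(D)=\beta\ge1$, and give every larger set interaction zero. Choose the main effects so that every variable has mean $\eta$. This is possible because exponential tilting attains every mean in $(0,1)^V$. The main effects lie between $\mathrm{logit}\,\eta-\Delta\beta$ and $\mathrm{logit}\,\eta$, so $\theta^*$ is bounded.

If the factor for one edge is removed, its endpoints have marginal odds ratio at least one. Under $\theta^*$ this odds ratio is therefore at least $e^\beta$. The two discordant cells have equal probability, so each has probability at most $e^{-\beta/2}$.

Choose $\beta$ large and then $\varepsilon_0$ small. By (3), throughout $\|\mu-\mu^*\|_\infty\le\varepsilon_0$ all conditional log odds ratios are nonnegative. Moreover, all one-variable means lie in $[\eta/2,2\eta]$, and the probability that a clique is not constant is as small a multiple of $\eta$ as we please.

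In this region each $r_i$ is nondecreasing. Put $\sigma_i=r_i(\mathbf1)-r_i(\mathbf0)$. Since $r_i(X_{S_i})$ has mean zero, $-r_i(\mathbf0)\le2\eta\Delta\sigma_i$. Therefore
$$\sum_xr_i(x)\ge\sigma_i+2^{|S_i|}r_i(\mathbf0)\ge\sigma_i/2.$$
If $C_j$ is the parent of $C_i$, the Markov property gives $r_i(x)=E\{r_j(X_{S_j})\mid X_{S_i}=x\}$. Both separators lie in $C_j$, so our choice of $\beta$ and $\varepsilon_0$ can ensure that
$$\sigma_i\ge\sigma_j\{\mathrm{pr}(X_{S_j}=\mathbf1\mid X_{S_i}=\mathbf1)-\mathrm{pr}(X_{S_j}\ne\mathbf0\mid X_{S_i}=\mathbf0)\}\ge\tau\sigma_j.$$
As $\sigma_1=1$, we have $\sigma_i\ge\tau^{h_i}$. Now combine (10) and (11). $\square$

**Theorem 2.** *Consider decomposable graphs of bounded degree, with $n/\log p\to\infty$. Under either $\pi^J$ or $\pi^R$, the posterior is consistent for $\mu$ if and only if $\chi(q)/n\to0$ for every $q<1$.*

*Proof.* Sufficiency is Corollary 1. For necessity, Properties 1–3 allow us to consider $\pi^J$ only.

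Suppose that $n\le\kappa\chi(q)$ along a subsequence, so that $\chi(q)\to\infty$. Take $\theta^*$ from Proposition 6, and let $\varepsilon=\min\{\varepsilon_0/2,\gamma/(6\kappa)\}$. With probability tending to one, $|\xi(v)|\le\varepsilon$. Then (9) applies to $N=\{\|\mu-\mu^*\|_\infty\le\varepsilon\}$ with
$$\Lambda=\gamma\chi(q)-3n\varepsilon\ge\gamma\chi(q)/2.$$
Hence $\Pi(N)\to0$ in probability along the subsequence. $\square$

*Example (continued).* On paths, $n/\log p\to\infty$ suffices. On complete binary trees, $n=\lfloor p^a\rfloor$ is insufficient for every $a\in(0,1)$, although each clique table is only $2\times2$. For a stationary Markov chain on the tree of depth $L$, with mean $\eta$ and correlation $\tau$ across each edge, (11) at the root becomes
$$\frac{\partial\psi}{\partial\theta(v)}=(1-2\eta)\Big\{\frac12+\sum_{j=0}^{L-1}(2\tau)^j\Big\}.$$
For $\eta\ne1/2$, this grows as a power of $p$ once $\tau>1/2$.

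### 3.3 *General model*

Let $\delta(\theta,\theta')$ be the largest total variation distance between corresponding marginal tables of at most $\Delta+2$ variables. The next result bounds the derivative of $\psi$ using only such tables.

**Proposition 7.** *Suppose $\chi(q)\ge\alpha p$ for fixed $q<1$ and $\alpha>0$, with $p$ sufficiently large. There are a constant $\gamma>0$ and a vertex $v$ with the following property. For every sufficiently small $\eta>0$ there are constants $b,\varepsilon_0>0$ and a parameter $\theta^*\in\Theta_b$ with $\mathrm{pr}(X_v=1)=\eta$, such that*
$$\partial\psi/\partial\theta(v)\ge\gamma p\quad\text{whenever}\quad\delta(\theta,\theta^*)\le\varepsilon_0.$$

*Proof.* Apply Proposition 3. After discarding some vertices of $U$, we have $|U|\ge c_0p$ and $\rho_r(a_u)\ge c_0$ for every $u\in U$, where $c_0$ depends only on $\Delta$, $q$ and $\alpha$.

Consider the ferromagnet on $A$ with $\tanh\beta=1-(1-r)^j$. Taking the union of $j$ independent percolations in (8) gives $\tau_{a_u}\ge1-(1-c_0)^j$. Choose $j$ so that $\mathrm{pr}(X_{a_u}\ne X_v)\le\eta/2$ for all $u\in U$. Obtain $\theta^*$ by changing $\theta(v)$ so that $w=\eta$. By the symmetry of the ferromagnet, this does not alter $\mathrm{pr}(X_{a_u}\ne X_v)$.

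Put
$$Z_u=Y(\{u,a_u\}),\qquad k_u=E\{X_vX_{a_u}\mathrm{var}(X_u\mid X_{V\setminus\{u\}})\}.$$
At $\theta^*$ we have $k_u\ge\eta/8$ and $EZ_u\le3\eta/4$. Both quantities are Lipschitz functions of the marginal table of $v$, $u$ and the neighbours of $u$. For $k_u$ this holds because it is a sum of terms $xy/(x+y)$ in pairs of cell probabilities. Hence, for small $\varepsilon_0$, the condition $\delta(\theta,\theta^*)\le\varepsilon_0$ implies
$$k_u\ge\eta/10,\qquad\mathrm{var}(Z_u)\le\eta,\qquad w\le2\eta.$$

Let $B=E\{X_v(Y-\mu)(Y-\mu)^T\}$. By (1),
$$2\,\partial\psi/\partial\theta(v)=\mathrm{tr}(H^{-1}B)-wd.\tag{12}$$
Let $H_U$ and $B_U$ be the principal submatrices corresponding to the $Z_u$. These statistics are independent given $X_{V\setminus U}$, and $v\notin U$. Thus $B_U\succeq\mathrm{diag}(k_u)$. Also, $H^{-1}$ dominates the matrix obtained by padding $H_U^{-1}$ with zeros. Since $B\succeq0$,
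$$\mathrm{tr}(H^{-1}B)\ge\mathrm{tr}(H_U^{-1}B_U)\ge\sum_{u\in U}k_u(H_U^{-1})_{uu}\ge\sum_{u\in U}\frac{k_u}{\mathrm{var}(Z_u)}\ge\frac{c_0p}{10}.$$
This bound does not involve $\eta$, whereas $wd\le2^{\Delta+1}\eta p$. For small $\eta$ the result follows with $\gamma=c_0/40$. $\square$

**Theorem 3.** *Consider arbitrary graphs of bounded degree, and either $\pi^J$ or $\pi^R$.*

(i) *The posterior is consistent for $\mu$ for every sequence of sample sizes with $\liminf n/p>0$ if and only if $\chi(q)/p\to0$ for every $q<1$.*

(ii) *If $n/p\to\infty$, the posterior is consistent for the joint law in total variation.*

(iii) *If the graphs are percolating and $n=O(p)$, the posterior is not consistent for the distance $\delta$.*

(iv) *If the graphs are percolating, there are a constant $\kappa_0$ and a vertex $v$ in each graph such that the posterior of $\mathrm{pr}(X_v=1)$ is not consistent whenever $n\ge\kappa_0p$ and $n=O(p)$.*

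*Proof.* Sufficiency in (i) is Corollary 1. Necessity follows from (iv) on passing to a percolating subsequence. Part (ii) follows from Proposition 4 and Pinsker's inequality. For (iii) and (iv) we may consider $\pi^J$ only, by Properties 1–3, since the graphs $\mathcal G^\circ$ are percolating and have at least $cp$ vertices.

Let $n\le\kappa_1p$, and take $v$, $\eta$ and $\theta^*$ from Proposition 7. Put $\varepsilon=\min\{\varepsilon_0/2,\gamma/(6\kappa_1)\}$ and
$$N=\{\theta:\delta(\theta,\theta^*)\le\varepsilon_0/2,\ |w-\eta|\le\varepsilon\}.$$
When $|\xi(v)|\le\varepsilon$, (9) applies with $\Lambda=\gamma p/2$ and gives $\Pi(N)\le e^{-2\varepsilon\gamma p}$. Since $N$ contains $\{\delta(\theta,\theta^*)\le\varepsilon\}$, this proves (iii).

For (iv), Markov's inequality gives $\|\xi\|_2^2\le5d/(2n)$ with probability at least $9/10$. Proposition 4 with $s=2p/n$ then shows that, with probability at least $9/10-o(1)$,
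$$\Pi\{\mathrm{KL}(\theta^*,\theta)\le C/\kappa_0\}\ge1-e^{-p}.\tag{13}$$
Choose $\kappa_0$ so large that this set is contained in $\{\delta(\theta,\theta^*)\le\varepsilon_0/2\}$. The choice does not depend on $\kappa_1$. With the same probability,
$$\Pi(|w-\eta|\le\varepsilon)\le e^{-p}+e^{-2\varepsilon\gamma p}.\qquad\square$$

### 3.4 *A single parameter of interest*

When the Jeffreys prior behaves badly, the usual remedy is to single out the parameter of interest (Bernardo, 1979). Suppose this is $w=\mathrm{pr}(X_v=1)$. The information matrix for the mixed parameterisation $(w,\omega)$ is block-diagonal. The two-group reference prior gives $w$ a Beta$(\frac12,\frac12)$ law. It gives $\omega$ the conditional density proportional to $\det\{w\Gamma_1+(1-w)\Gamma_0\}^{1/2}$, which is proper because $e^\psi$ is integrable and $\psi$ is Lipschitz in $t$.

By (4), this prior has density
$$g(t)\,e^{\psi(t,\omega)}\tag{14}$$
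in $(t,\omega)$, for a positive continuous function $g$. We show that no choice of $g$ removes the inconsistency.

**Theorem 4.** *For percolating graphs of bounded degree, there are a constant $\kappa_0$ and a vertex $v$ in each graph with the following property. If $n\ge\kappa_0p$ and $n=O(p)$, the posterior of $\mathrm{pr}(X_v=1)$ is not consistent under any sequence of proper priors of the form* (14).

*Proof.* We compare two true parameters at which the derivative of $\psi$ is very different. One comes from Proposition 7.

For the other, suppose $\|\omega\|_\infty\le1$ and $w\le1/2$. Let $H_0$ and $B_0$ be the principal submatrices of $H$ and $B$ for the sets $D$ that avoid $v$. Proposition 1, applied to the conditional law given $X_v=0$, shows that $H_0\succeq cI$, with $c$ depending only on $\Delta$.

Let $P$ be $H^{-1}$ minus the zero-padded matrix $H_0^{-1}$. Then $P\succeq0$ and $\mathrm{tr}(PH)\le2^\Delta$. Since $B\preceq H$ and $\mathrm{tr}\,B_0\le wd$,
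$$\mathrm{tr}(H^{-1}B)=\mathrm{tr}(H_0^{-1}B_0)+\mathrm{tr}(PB)\le wd/c+2^\Delta.$$
By (12), we may choose $\eta$ in Proposition 7 so small that, for large $p$,
$$\partial\psi/\partial t\le\gamma p/2\qquad(\|\omega\|_\infty\le1,\ w\le2\eta).\tag{15}$$

Let $(t_1,\omega_1)$ be the parameter supplied by Proposition 7. For a small constant $\varepsilon$, put
$$(t_2,\omega_2)=(t_1+10\varepsilon,0),\qquad I_j=[t_j-\varepsilon,t_j+\varepsilon],\qquad I=[t_1-\varepsilon,t_2+\varepsilon].$$
Because $X_v$ is a cut, the likelihood is $L_1(t)L_2(\omega)$, with $L_1$ binomial. The posterior density of $t$ is proportional to $g(t)L_1(t)m(t)$, where
$$m(t)=\int L_2(\omega)e^{\psi(t,\omega)}\,d\omega.$$

Suppose $(t_j,\omega_j)$ is true. With probability at least $9/10-o(1)$, we have $|\xi(v)|\le\varepsilon$ and (13) holds for the Jeffreys posterior. We work on this event.

Let $\Omega$ be the projection onto $\omega$ of the set in (13). On that set, $|t-t_j|$, $\|\omega-\omega_j\|_\infty$ and the total variation distance from the true law are all at most $C\kappa_0^{-1/2}$. For large $\kappa_0$ and small $\varepsilon$, the bound of Proposition 7 therefore holds throughout $I\times\Omega$ if $j=1$, and (15) holds there if $j=2$.

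By (13), some $t'$ within $C\kappa_0^{-1/2}$ of $t_j$ gives the complement of $\Omega$ conditional posterior probability at most $2e^{-p}$. Since $|\partial\psi/\partial t|\le d/2$, the corresponding probability given any $t\in I$ is at most $2\exp(d|t-t'|-p)$. This is below $1/2$ for large $\kappa_0$, small $\varepsilon$ and large $p$. Thus $\Omega$ contributes at least half of $m(t)$ for every $t\in I$.

For $t\in I_1$ and $\tilde t\in I_2$ we have $8\varepsilon\le\tilde t-t\le12\varepsilon$. Integrating the derivative bounds gives
$$\frac{m(\tilde t)}{m(t)}\ge\frac12e^{8\varepsilon\gamma p}\quad(j=1),\qquad\frac{m(t)}{m(\tilde t)}\ge\frac12e^{-6\varepsilon\gamma p}\quad(j=2).$$
In both cases $|\log L_1(\tilde t)-\log L_1(t)|\le48n\varepsilon^2$.

If $\int_{I_2}g\ge e^{-7\varepsilon\gamma p}\int_{I_1}g$, take $j=1$ as the truth. Otherwise take $j=2$. This choice depends on the prior and not on the data. In either case, comparison with the other interval yields
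$$\Pi(t\in I_j)\le2\exp(48n\varepsilon^2-\varepsilon\gamma p).$$
Since $n=O(p)$, the right-hand side tends to zero for small $\varepsilon$. $\square$

*Example (continued).* On a square lattice, the sample proportion estimates $\mathrm{pr}(X_v=1)$ with standard error at most $1/(2n^{1/2})$, whatever the size of the lattice. Yet the reference posterior designed for this probability is inconsistent when $n=\kappa p$, for every sufficiently large fixed integer $\kappa$.

## 4 Discussion

The failures found here are due to the prior. A conjugate prior worth $n_0$ observations has an $n_0$-Lipschitz log density. By Proposition 5, its posterior is consistent for $\mu$ on all graphs of bounded degree, provided $n_0=o(n)$ and $n/\log p\to\infty$.

The ordering of the parameters has an unexpected effect. If the order in § 3.4 is reversed, the conditional reference prior for $w$ given $\omega$ is Beta$(\frac12,\frac12)$. Then $w$ and $\omega$ are independent, and the cut gives $w$ an ordinary beta posterior, which is consistent on every graph. In the setting of Theorem 4, it is the recommended order, with the parameter of interest first, that fails.

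Our notion of consistency covers all bounded parameters, and the lower bounds use strong positive interactions. We make no claim that the posterior fails under weak dependence. The negative results also do not cover the finer groupings of Consonni & Massam (2007), and we have treated binary variables only.

Two questions remain open. For nondecomposable graphs with $n=o(p)$, Theorem 1 suggests that the criterion of Theorem 2 should continue to hold, but we have not proved this. For percolating graphs with $n<\kappa_0p$, we have proved inconsistency for tables of $\Delta+2$ variables, but not for a single marginal probability.
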